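# A short proof of the block decomposition of three degree-dependent spanning tree problems, with a correction

Claude

*Autonomous unpublished manuscript*

**Abstract** Landete, Marín and Sainz-Pardo proposed methods that solve the Minimum Leaves, Minimum Branch Vertices and Minimum Degree Sum spanning tree problems on a connected graph one block at a time. Their optimality results are derived here from a single identity. It writes the objective as a constant plus one term per block, and the computed tree minimizes every term separately. No induction or exchange of subtrees is needed. The first two results are proved as published. The third is proved after deleting one condition from the published algorithm and fixing two conventions. An example shows that, with this condition, the algorithm can return a non-optimal tree.

**Keywords** Spanning tree · Branch vertex · Articulation vertex · Block decomposition

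## 1 Introduction

A spanning tree (ST) of a connected graph is a subtree that contains all its vertices. Vertices of degree one in the tree are its *leaves*, and those of degree at least three are its *branches*. Three problems that judge an ST by its degrees alone are considered here. The Minimum Leaves problem (ML) minimizes the number of leaves, the Minimum Branch Vertices problem (MBV) the number of branches, and the Minimum Degree Sum problem (MDS) the sum of the degrees of the branches.

Gargano et al. [5] introduced the MBV and proved it NP-hard. Cerulli et al. [2] introduced the MDS. Salamon and Wiener [10] studied the ML, and Cerrone et al. [1] compared the three problems. On the decomposition side, Marín [7] used bridges to preprocess the MBV. Melo et al. [8] split that problem at bridges and at vertices that lie in three or more blocks, which are branches of every ST.

Landete, Marín and Sainz-Pardo [6] treated all three problems and all articulation vertices. The difficult vertices lie in exactly two blocks, since the trees on both sides decide whether they are branches. The main result of [6], its Propositions 1, 3 and 4, is that certain auxiliary problems on the blocks yield an optimal ST of the graph. Each problem has its own proof there. For the MBV and the MDS, the blocks of an optimal tree are replaced one by one with those of the computed tree. That argument takes for granted that each computed subtree is optimal jointly with the blocks below it. For the MDS, moreover, a single replacement can destroy optimality (Remark 2). We know of no other proof.

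This article replaces those arguments with one identity, after which each block is checked on its own. The algorithms and auxiliary problems are those of [6]. So is the observation that, in the MDS, two units are saved when a vertex is a leaf on both sides. Moving cost between terms until one solution minimizes all of them is a standard device, known as reparameterization in graphical models. See Wainwright et al. [11], and Ruozzi and Tatikonda [9], who use it to prove that the min-sum algorithm is exact on trees. It is also close to the elimination method of Hammer and Rudeanu for pseudo-Boolean functions, see [3]. No result from these works is used below.

The result for the MDS cannot be proved exactly as printed in [6], because it is false in that form (Example 1). It is proved here, for all graphs with an articulation vertex, after the correction described in Sect. 3.3.

Notation is fixed in Sect. 2. Section 3 contains the identity and its three applications, and Sect. 4 gives some conclusions.

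## 2 Basic concepts

Let $G=(V,E)$ be a finite, simple, connected graph whose set $C$ of articulation vertices is not empty. Its blocks, bridges included, are $B_i=(V_i,E_i)$ for $i=1,\dots,a$, and $C_i=C\cap V_i$. The degree of $v$ in a tree $S$ is $\delta(v,S)$. We put $\ell(v,S)=1$ if $v$ is a leaf of $S$, and $\ell(v,S)=0$ otherwise.

Only textbook facts on blocks are needed [4]. The blocks partition $E$, the vertices of $C$ are those in more than one block, every cycle lies in a block, and the block-cutpoint graph is a tree. Consequently, a subgraph $T$ is an ST of $G$ iff its restriction $T_i$ to each $B_i$ is an ST of $B_i$.

The blocks are numbered by removing leaf blocks one after another. Thus, for $i<a$, the block $B_i$ meets $B_{i+1}\cup\dots\cup B_a$ in exactly one vertex $c_i$. Let $c_a$ be any vertex of $C_a$. Every such numbering is allowed, including that of [6], where leaf blocks are removed in rounds. Put

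$$C_i'=C_i\setminus\{c_i\}\quad (i<a),\qquad C_a'=C_a .$$

Then $C_i'$ consists of the articulation vertices whose last block is $B_i$.

Let $I$ be the set of indices $i<a$ such that $c_i$ lies in exactly two blocks. The second of these is denoted by $B_{p(i)}$, so $p(i)>i$. Each vertex lying in exactly two blocks equals $c_i$ for a unique $i\in I$. Given an ST $T$ of $G$, write

$$x_i=\ell(c_i,T_i),\qquad y_i=\begin{cases}\ell(c_i,T_{p(i)})&\text{if } i\in I,\\ 0&\text{otherwise.}\end{cases}$$

*Remark 1* A vertex $v\in C$ meets an edge of $T$ in each of its blocks. Hence $\delta(v,T)\ge 2$, with equality iff $v=c_i$ for some $i$ with $x_iy_i=1$.

## 3 The objective as a sum over the blocks

For each problem, define constants $K,\rho$ and a function $g_i$ on the STs $S$ of $B_i$ as follows.

| Problem | $K$ | $\rho$ | $g_i(S)$ |
|---|---|---|---|
| ML | $0$ | $0$ | number of leaves in $V_i\setminus C_i$ |
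| MBV | $\lvert C\rvert$ | $1$ | number of branches in $V_i\setminus C_i$ |
| MDS | $0$ | $2$ | sum of the degrees of the branches in $V_i\setminus C_i$ and of all vertices in $C_i$ |

**Lemma 1** *Let $r:C\to\mathbb Z$ vanish on the vertices that lie in three or more blocks, and put*

$$h_i(S)=g_i(S)-\sum_{v\in C_i'}r(v)\,\ell(v,S).$$

*Then the objective value of every ST $T$ of $G$ is*

$$K+\sum_{i=1}^a q_i(T),\qquad\text{where}\quad q_i(T)=h_i(T_i)+y_i\big(r(c_i)-\rho x_i\big). \tag{1}$$

*Proof* A vertex outside $C$ has the same degree in $T$ as in the tree of its block. A vertex $v\in C$ of degree at least three contributes $0$, $1$ or $\delta(v,T)$, according to the problem. If its degree is two, the same expression overcounts by $\rho$. By Remark 1, the objective value is therefore

$$K+\sum_i g_i(T_i)-\rho\sum_i x_iy_i .$$

For each $i\in I$, add $r(c_i)y_i$ to the term of $B_i$ and subtract it from the term of $B_{p(i)}$. This gives (1). □

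To prove that a tree $T^*$ is optimal, it now suffices to choose $r$ so that $T^*$ minimizes every $q_i$.

### 3.1 Minimum Leaves problem

**Proposition 1** ([6, Proposition 1]) *If $T_i^*$ is an ST of $B_i$ with the fewest leaves in $V_i\setminus C_i$ for each $i$, then $\bigcup_i T_i^*$ is optimal for the ML on $G$. Its value is $\sum_i g_i(T_i^*)$.*

*Proof* Take $r=0$. Then $q_i(T)=g_i(T_i)$. □

### 3.2 Minimum Branch Vertices problem

Given integers $\gamma(v)$, a vertex $v\in C_i$ is a *$\gamma$-branch* of an ST $S$ of $B_i$ if $\delta(v,S)+\gamma(v)\ge3$. Problem $\mathrm{MBV}^1(B_i,\gamma,c)$ minimizes $g_i(S)$ plus the number of $\gamma$-branches in $C_i$. Ties are broken in favor of trees in which $c$ is a $\gamma$-branch. In the present notation, Algorithm 1 of [6] reads as follows.

**Algorithm 1**

1. For $i=1,\dots,a$:
   - (a) For $v\in C_i$, let $\gamma(v)$ be the sum of the degrees of $v$ in those trees $T_1^*,\dots,T_{i-1}^*$ that contain it. If none does, let $\gamma(v)=1$.
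   - (b) Let $T_i^*$ solve $\mathrm{MBV}^1(B_i,\gamma,c_i)$.
2. Return $T^*=\bigcup_i T_i^*$.

**Proposition 2** ([6, Proposition 3]) *Every output $T^*$ of Algorithm 1 is optimal for the MBV on $G$.*

*Proof* Take $r(c_j)=\ell(c_j,T_j^*)$ for $j\in I$, and $r=0$ elsewhere. Fix $i$ and put $m_i=h_i(T_i^*)$. By the choice of $r$, we have $q_i(T^*)=m_i$. It remains to show that $q_i(T)\ge m_i$ for every ST $T$.

At iteration $i$, all other blocks containing a vertex $v\in C_i'$ have been solved. So $\gamma(v)=1$ if $r(v)=1$, and $\gamma(v)\ge2$ otherwise. Thus $v$ contributes $1-r(v)\ell(v,S)$ to the objective of $\mathrm{MBV}^1$, and that objective equals

$$|C_i'|+h_i(S)+\beta(S).$$

Here $\beta(S)=1$ if $i<a$ and $c_i$ is a $\gamma$-branch of $S$, and $\beta(S)=0$ otherwise.

Suppose $y_i=0$, so that $q_i(T)=h_i(T_i)$. If $h_i(T_i)\le m_i-1$, then $T_i$ also minimizes $h_i+\beta$, with $\beta(T_i)=1$ and $\beta(T_i^*)=0$. The tie rule excludes this.

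Suppose $y_i=1$. Then $i\in I$, so $\gamma(c_i)=1$ and $\beta(S)=1-\ell(c_i,S)$. The optimality of $T_i^*$ gives $h_i(T_i)-x_i\ge m_i-r(c_i)$, that is, $q_i(T)\ge m_i$. □

### 3.3 Minimum Degree Sum problem

For disjoint sets $F,D\subseteq C_i$, problem $\mathrm{MDS}^1(B_i,F,D,c)$ minimizes

$$g_i(S)-2\sum_{v\in F}\ell(v,S)-\sum_{v\in D}\ell(v,S) \tag{2}$$

over the STs $S$ of $B_i$. Ties are broken in favor of trees in which $c$ is a leaf. Problem $\mathrm{MDS}^2(B_i,F,D,c)$ minimizes (2) over the STs in which $c$ is a leaf. It is feasible because $B_i-c$ is connected.

**Algorithm 2**

1. Set $\gamma(v)=\theta(v)=0$ for $v\in C$.
2. For $i=1,\dots,a$:
   - (a) Put $F=\{v\in C_i':\gamma(v)=1\}$ and $D=\{v\in C_i':\theta(v)=1\}$. Let $T_i^1$ solve $\mathrm{MDS}^1(B_i,F,D,c_i)$, with value $m_i$.
   - (b) If $i<a$, add $\delta(c_i,T_i^1)$ to $\gamma(c_i)$.
   - (c) If $i\in I$ and $\delta(c_i,T_i^1)\ge2$, let $T_i^2$ solve $\mathrm{MDS}^2(B_i,F,D,c_i)$. If its value is $m_i+1$, set $\theta(c_i)=1$.
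3. For $i=a,\dots,1$, put $T_i^*=T_i^2$ if $i\in I$, $\theta(c_i)=1$ and $c_i$ is a leaf of $T^*_{p(i)}$. Otherwise put $T_i^*=T_i^1$.
4. Return $T^*=\bigcup_i T_i^*$.

This is Algorithm 2 of [6] with two conventions fixed and one correction.

- In [6], the definition of the auxiliary problems excludes $c_i$ from $F\cup D$, whereas the pseudocode admits it. Here it is admitted only in the last block.
- The tree $T_i^2$ is used only when $\theta(c_i)=1$, as explained in [6, Example 2], and never in the last block.
- The correction concerns $D$. In [6], its members must also satisfy $\gamma(v)=2$. That condition is deleted here.

The correction matters only when some vertex has $\theta(v)=1$ and $\gamma(v)\ge3$. The printed rule can then fail.

*Example 1* Let $B$ be the block formed by the three paths $c\,s_1u$, $c\,s_2u$ and $c\,w\,s_3u$. Form $H$ by attaching one pendant edge to $u$ and two to $w$. Let $G$ consist of $H$, a disjoint copy $H'$, a triangle $c\,c'z$ with a new vertex $z$, and two pendant edges at $z$.

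The pendant edges are processed first. Then $B$ is solved with $F=\{u\}$ and $D=\emptyset$, so (2) is

$$\delta(c,S)+\delta(w,S)+\delta(u,S)-2\ell(u,S).$$

An ST of $B$ omits one edge from each of two paths. Its value is $4$ if both omitted edges meet $u$, and at least $5$ otherwise. Omitting $cw$ and $cs_1$ gives $5$ and makes $c$ a leaf. Hence $\gamma(c)=3$ and $\theta(c)=1$, and likewise for $c'$. Call the two trees computed for $B$, of values $4$ and $5$, $T^1$ and $T^2$. Apart from $c$, the branches in $H$ have degree sum $4$ under $T^1$ and $7$ under $T^2$.

The triangle comes last, and we take $c_a=z$. The printed rule gives $F=D=\emptyset$. All three trees of the triangle tie, so $z$ is made a leaf, say by omitting $zc$. Then $H$ receives $T^2$ and $H'$ receives $T^1$. The vertices $c,c',z$ have degrees $2,5,3$, and the total is $7+4+5+3=19$.

The corrected rule gives $D=\{c,c'\}$. It omits $cc'$ and uses $T^2$ twice, for a total of $7+7+4=18$.

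**Proposition 3** ([6, Proposition 4], corrected) *Every output $T^*$ of Algorithm 2, as stated above, is optimal for the MDS on $G$. Its value is $\sum_i m_i$.*

*Proof* Using the final labels, take $r(v)=2$ if $\gamma(v)=1$, $r(v)=1$ if $\theta(v)=1$, and $r(v)=0$ otherwise. The first two cases exclude each other. They occur only for vertices in exactly two blocks, since every block of $v$ but the last increases $\gamma(v)$, and Step 2(c) requires $i\in I$. The labels on $C_i'$ are already final at iteration $i$. So (2) is $h_i$, and $m_i=\min h_i$.

For $i\in I$, let $m_i+\Delta_i$ be the minimum of $h_i$ over the trees in which $c_i$ is a leaf. By the tie rule, $\gamma(c_i)=1$ iff $\Delta_i=0$. By Step 2(c), $\theta(c_i)=1$ iff $\Delta_i=1$. Therefore

$$r(c_i)=\max\{2-\Delta_i,\,0\}.$$

Let $T$ be any ST. If $x_iy_i=0$, then $q_i(T)\ge h_i(T_i)\ge m_i$. If $x_iy_i=1$, then $q_i(T)\ge m_i+\Delta_i+r(c_i)-2\ge m_i$.

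Now let $T=T^*$. If $y_i=0$, then $T_i^*=T_i^1$ and $q_i(T^*)=m_i$. If $y_i=1$, Step 3 gives the following values.

| $\Delta_i$ | $T_i^*$ | $h_i(T_i^*)$ | $r(c_i)$ | $x_i$ |
|---|---|---|---|---|
| $0$ | $T_i^1$ | $m_i$ | $2$ | $1$ |
| $1$ | $T_i^2$ | $m_i+1$ | $1$ | $1$ |
| $\ge2$ | $T_i^1$ | $m_i$ | $0$ | $0$ |

In each row, $q_i(T^*)=h_i(T_i^*)+r(c_i)-2x_i=m_i$. □

*Remark 2* The exchange argument of [6] does not prove Proposition 3, even after the correction. Glue two copies of $H$ at $c$. Algorithm 2 makes $c$ a leaf on both sides, with value $14$. Using $T^1$ on both sides also gives $14$, but mixing the two choices gives $15$. Thus replacing one block of an optimal tree with the computed one can increase the objective.

## 4 Conclusions

In all three problems, two blocks interact only through a saving of $\rho$ units, obtained when a vertex lying in just these two blocks is a leaf on both sides. The labels computed by the algorithms record how much of this saving is credited to the later block. Once that amount is transferred, optimality is checked term by term in (1). This proves the results of [6] for the ML and the MBV, and the corrected result for the MDS, for every order of removal of leaf blocks. It also shows that the optimal value of the MDS is the sum of the optimal values of the problems $\mathrm{MDS}^1$ solved by the corrected algorithm.
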